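# How Many Scenarios Does a Cut Need? Split Closures of Stochastic Integer Programs with Continuous Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two-stage stochastic integer programs with $n$ first-stage variables and continuous recourse, we ask how many scenarios must be considered together to obtain the cuts that the extensive formulation provides. For one round of split cuts, $n$ scenarios suffice. For the integer hull, when the first-stage variables are bounded and $q\ge1$ of them are integer, $(n-q+1)2^q-n$ suffice. Neither number can be reduced. Our main result is that no such bound exists in between. With four binary first-stage variables, groups of four scenarios give the split closure and groups of twelve give the integer hull, but the second split closure can require an inequality involving arbitrarily many scenarios. For every $r\ge2$, the same happens for the $r$th split closure of an extensive formulation with $r+2$ binary variables, and of a Benders reformulation with $r+3$ bounded integer variables.

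**Keywords.** Two-stage stochastic integer programs, Split closure, Scenario grouping, Helly-type theorems

## 1 Introduction

This paper concerns cutting planes for two-stage stochastic integer programs (SIP) whose recourse variables are continuous. The feasible region of the extensive formulation has the form

$$x\in\mathbb Z^q\times\mathbb R^{n-q},\qquad (x,y^k)\in Q_k\quad\text{for all }k\in\mathcal K. \tag{1}$$

Here $\mathcal K$ is a finite set of scenarios, $x$ contains the first-stage variables, and $y^k$ contains the recourse variables of scenario $k$. Each $Q_k$ is a rational polyhedron whose description includes the first-stage constraints $x\in X^{LP}$. The Benders reformulation also has this form, with a single cost variable $z_k$ in place of $y^k$.

Decomposition methods derive cuts from one scenario at a time. Dual decomposition [7] in effect replaces each $Q_k$ by its integer hull. The scenario-based cut-and-project method of Bodur, Dash, Günlük and Luedtke [6] adds split cuts to each $Q_k$ before generating Benders cuts. Those authors give a two-scenario example in which their method misses a split cut that is available in the Benders reformulation [6, Section 3.3]. Their network interdiction experiments suggest that cuts combining scenarios can matter in practice.

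A natural remedy is to derive cuts from small groups of scenarios. We ask how large the groups must be so that nothing is lost, and in particular whether their size can be bounded in terms of $n$ alone. For $n$ binary first-stage variables, the worst-case answers are as follows.

| Rounds of split cuts | Scenarios needed per group |
|---|---|
| $r=1$ | $n$ |
| $2\le r\le n-2$ | no finite bound |
| $r\ge n$ (integer hull) | $2^n-n$ |

The first and last rows come from Helly-type arguments, and we also prove them for bounded mixed-integer first stages. The middle row is the main contribution. It shows that the number of scenarios is not monotone in the strength of the relaxation: a closure lying between the split closure and the integer hull can couple far more scenarios than either of them. We do not settle the case $r=n-1$ with $n\ge3$.

Section 2 treats one round of split cuts and the integer hull. Section 3 treats repeated rounds, first for the extensive formulation and then for the Benders reformulation, and ends with a comparison to earlier work.

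## 2 Scenario Groups for the Split Closure and the Integer Hull

We begin with definitions, and then determine the two finite numbers in the table.

### 2.1 Split cuts and scenario groups

For nonempty $G\subseteq\mathcal K$, let
$$Q_G=\{(x,y):(x,y^k)\in Q_k\text{ for all }k\in G\},$$
where $y^k$ is unrestricted for $k\notin G$. We write $Q=Q_{\mathcal K}$ and call $Q$ an *instance*. An instance is in *Benders form* if $Q_k=\{(x,z_k):x\in X^{LP},\ z_k\ge f_k(x)\}$ with every $f_k$ convex and piecewise linear.

A *split set* is a set $S=\{(x,y):\gamma<\pi x<\gamma+1\}$ with $\pi\in\mathbb Z^q\times\{0\}^{n-q}$ and $\gamma\in\mathbb Z$. The *split closure* [10] of a convex set $R$ is
$$SC(R)=\bigcap_S\operatorname{conv}(R\setminus S),$$
and $SC^r$ denotes its $r$th iterate. The *integer hull* $R^I$ is the convex hull of the points of $R$ with $x\in\mathbb Z^q\times\mathbb R^{n-q}$.

Let $O$ be one of these operators. We say that *groups of $h$ scenarios suffice* for $O$ if
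$$O(Q)=\bigcap_{1\le|G|\le h}O(Q_G).$$
A point $p\notin O(Q)$ is *$K$-critical* if there are $K$ scenarios $k$ for each of which $O(Q)$ contains a point that differs from $p$ only in $y^k$.

A $K$-critical point has two consequences. Every inequality that is valid for $O(Q)$ and violated by $p$ involves all $K$ of these scenarios. Also, $p\in O(Q_G)$ whenever $G$ omits one of them, so groups of $K-1$ scenarios do not suffice.

We use three standard facts.

* **(F1)** If $H$ is the boundary hyperplane of an inequality valid for $R$, then $SC^r(R)\cap H=SC^r(R\cap H)$. This holds because a convex combination that lies in $H$ uses only points of $H$.
* **(F2)** If $J$ indexes integer variables that lie in $[0,1]$ on $R$, then $SC^{|J|}(R)\subseteq\operatorname{conv}\{p\in R:x_j\in\{0,1\}\text{ for }j\in J\}$. This follows from (F1) by induction; see [3].
* **(F3)** $SC^r$ is monotone. It commutes with complementing binary variables, with adjoining variables fixed at integer values, and with adjoining continuous variables that are affine functions of the others. If deleting variables maps $R'$ into $R$, then it maps $SC^r(R')$ into $SC^r(R)$.

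By (F2), $SC^n$ is the integer hull when all first-stage variables are binary. We write $\mathbf 1$ for the all-ones vector and $e_i$ for a unit vector.

### 2.2 One round of split cuts

For a single split set, the scenarios only have to agree on a direction in the first-stage space.

**Theorem 1.** *Groups of $n$ scenarios suffice for $SC$. For all $n\ge q\ge1$, there is an instance in Benders form with $X^{LP}=[0,1]^n$ that has an $n$-critical point for $SC$.*

*Proof.* Fix a split set $S$, and suppose that $p=(\bar x,\bar y)$ lies in $\operatorname{conv}(Q_G\setminus S)$ whenever $|G|\le n$. Then $p\in Q$, so we may assume $p\in S$. Put $\phi=\pi\bar x-\gamma$. Let $U_k$ be the set of $\delta\in\mathbb R^n$ with $\pi\delta=1$ for which some $\eta^k$ satisfies
$$(\bar x,\bar y^k)+(1-\phi)(\delta,\eta^k)\in Q_k,\qquad(\bar x,\bar y^k)-\phi(\delta,\eta^k)\in Q_k .$$
A segment through $p$ with its ends on opposite sides of $S$ can be shortened until both ends lie on the boundary of $S$. Hence $p\in\operatorname{conv}(Q_G\setminus S)$ if and only if $\bigcap_{k\in G}U_k\ne\emptyset$. The sets $U_k$ are convex and lie in an affine space of dimension $n-1$. By Helly's theorem they have a common point, so $p\in\operatorname{conv}(Q\setminus S)$.

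For the second claim, take $n$ scenarios with $z\ge0$ and
$$z_1\ge1-\sum_{i=1}^nx_i,\qquad z_k\ge x_k-x_1\quad(k=2,\dots,n).$$
The inequality $\sum_kz_k\ge1-x_1$ holds when $x_1=0$ and when $x_1=1$. It is therefore a split cut, and it cuts off $p=(\frac12\mathbf 1,0)$. On the other hand, $(\frac12\mathbf 1,\frac12e_k)$ is the midpoint of two feasible integer points. These are $(0,e_1)$ and $(\mathbf 1,0)$ if $k=1$, and $(e_k,e_k)$ and $(\mathbf 1-e_k,0)$ otherwise. □

Together with [6, Lemma 2], this shows that cut-and-project with groups of $n$ scenarios always dominates the split closure of the Benders reformulation. The example shows that groups of $n-1$ need not.

### 2.3 The integer hull

We next replace split cuts by all valid inequalities. Let $d=n-q$.

**Theorem 2.** *Let $h=(d+1)2^q-n$. If $X^{LP}$ is bounded, then groups of $h$ scenarios suffice for the integer hull. For all $n\ge q\ge1$, there is an instance in Benders form, with all integer variables binary, that has an $h$-critical point for the integer hull.*

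*Proof.* Let $p=(\bar x,\bar y)\notin Q^I$. We may assume that every $Q_k$ is nonempty. As $X^{LP}$ is bounded, $Q^I$ is a polyhedron, so $p$ violates a valid inequality $ax+\sum_kg^ky^k\ge b$. If $Q^I=\emptyset$, we use $0\ge1$. In both cases $g^ky^k$ is bounded below on $Q_k$, since the recession directions of $Q_k$ do not change $x$.

We first pass to finite convex functions. Let $B$ be the set of mixed-integer points in a box $[-N,N]^n\supseteq X^{LP}$, where $N$ is a positive integer. For $\rho>0$ define
$$F_k(x)=\min\{g^ky^k+\rho\|x-x'\|_1:(x',y^k)\in Q_k\}.$$
This function is finite, convex and piecewise linear. As $\rho\to\infty$, it increases to $\min\{g^ky^k:(x,y^k)\in Q_k\}$, which may be $+\infty$.

Put $\bar z_k=g^k\bar y^k$, and choose $b'$ with $a\bar x+\sum_k\bar z_k<b'<b$. By compactness of $B$, we can fix $\rho$ so that $ax+\sum_kF_k(x)>b'$ on $B$. Then $(\bar x,\bar z)$ lies outside the full-dimensional polyhedron
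$$R=\operatorname{conv}\{(x,z):x\in B,\ z_k\ge F_k(x)\text{ for all }k\}.$$
It therefore violates a facet-defining inequality $ux+\sum_{k\in G}\lambda_kz_k\ge\beta$ of $R$, with $\lambda_k>0$ for $k\in G$. If $G=\emptyset$, then $\bar x\notin X^{LP}$ and we are done. Otherwise, substituting $g^ky^k$ for $z_k$ gives an inequality that is valid for $Q_G^I$ and violated by $p$. It remains to show that $|G|\le h$.

Let
$$T=\Big\{x\in B:ux+\sum_{k\in G}\lambda_kF_k(x)=\beta\Big\},\qquad\Phi(x)=\big(1,x,(F_k(x))_{k\in G}\big).$$
Because the inequality defines a facet, $\Phi(T)$ spans a space of dimension $n+|G|$. Suppose that a convex combination of points of $T$ lies in $B$. Validity forces equality in Jensen's inequality for each $F_k$ with $k\in G$. So the combination lies in $T$, and its image under $\Phi$ is the same combination of the images.

Among all bases $\Phi(x^1),\dots,\Phi(x^{n+|G|})$ with $x^i\in T$, choose one that minimizes $\sum_i\|v^i\|_2^2$, where $v^i\in\mathbb Z^q$ is the vector of integer coordinates of $x^i$. Suppose $v^i\ne v^j$, $v^i\equiv v^j\pmod 2$ and $\|v^i\|_2\ge\|v^j\|_2$. Replacing $x^i$ by $(x^i+x^j)/2$ then gives a basis with a smaller sum, which is impossible. Hence the $v^i$ take at most $2^q$ values.

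If $d+2$ of the points shared one value, Radon's theorem would give two disjoint subsets of them with a common convex combination. That combination lies in $B$, so their images under $\Phi$ would be linearly dependent. Thus $n+|G|\le(d+1)2^q$, as required.

For the second claim, let $X^{LP}$ be the product of $[0,1]^q$ and a $d$-dimensional simplex, and let $V$ be its vertex set. Let
$$W=\Big\{\nu\in\mathbb R^V:\sum_v\nu_v=0,\ \sum_v\nu_vv=0\Big\},$$
which has dimension $h-1$. Choose rational linear functionals $\ell_1,\dots,\ell_h$ on $\mathbb R^V$ whose restrictions to $W$ sum to zero, with any $h-1$ of the restrictions linearly independent. Let $f_k(x)$ be the minimum of $\ell_k(\mu)$ over probability vectors $\mu$ on $V$ with mean $x$.

For mixed-integer $x$ there is only one such $\mu$. Therefore $(x,z)\in Q^I$ if and only if a single $\mu$ with mean $x$ satisfies $\ell_k(\mu)\le z_k$ for all $k$. Let $\bar\mu$ be uniform with mean $\bar x$, and put $\bar z_k=\ell_k(\bar\mu)-\theta$ for a small $\theta>0$. No $\mu\in\bar\mu+W$ satisfies all $h$ inequalities, as adding them shows. Any $h-1$ of them can be satisfied with equality by a nonnegative $\mu\in\bar\mu+W$. So $(\bar x,\bar z)$ is $h$-critical. □

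## 3 Repeated Rounds of Split Cuts

Theorems 1 and 2 might suggest that some function of $n$ and $r$ bounds the number of scenarios needed for $SC^r$. We show in this section that no such function exists.

**Theorem 3.** *Let $r\ge2$, and let $K$ be any positive even integer.*

*(a) For every $n\ge r+2$, there is an instance with $n$ binary first-stage variables that has a $K$-critical point for $SC^r$. The number of recourse variables per scenario depends only on $r$.*

*(b) For every $n\ge r+3$, there is an instance in Benders form with $n$ bounded integer first-stage variables that has a $K$-critical point for $SC^r$.*

In the construction, the first round links the scenarios in pairs, using a different split set for each pair. The pairing depends on the value of one binary variable, and the two pairings together form a cycle. Splitting on this variable in the second round gives a cut that involves the whole cycle. The difficulty is to ensure that no other split set yields a stronger and sparser cut.

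### 3.1 Linking scenarios in pairs

We first show that three binary variables are enough to impose arbitrarily many independent pair constraints at a single first-stage point. Write $K=2M$, and let
$$\epsilon=\frac1{10M},\qquad x^*=\Big(\frac14,\frac14,\epsilon\Big).$$

**Lemma 1.** *For every partition $\mathcal M$ of $\{1,\dots,K\}$ into pairs, there is an instance $P(\mathcal M)$ in Benders form with three binary variables and $X^{LP}=[0,1]^3$ such that $Z(\mathcal M)=\{z:(x^*,z)\in SC(P(\mathcal M))\}$ has the following properties.*

*(i) Every $z\in Z(\mathcal M)$ satisfies $z_k+z_l\ge1$ for all $\{k,l\}\in\mathcal M$.*

*(ii) Every 0-1 vector that satisfies these inequalities belongs to $Z(\mathcal M)$.*

*Proof.* Call the variables of the $j$th pair $z_j^+$ and $z_j^-$. Write $s=x_1+x_2$ and $w=x_3$, and put $\kappa=\epsilon^2/4$ and $\phi_j=\frac12-j\epsilon$. Let $P$ be defined by $x\in[0,1]^3$ and
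$$z_j^\pm\ge\max\{0,L_j^\pm(x)\},\qquad L_j^\pm(x)=s-jw-(1-\phi_j)\pm\tfrac12(w-\epsilon),\qquad j=1,\dots,M.$$
We prove two statements:

* (i′) If $(x^*,z)\in SC(P)$, then $z_j^++z_j^-\ge2\phi_j^2$ for all $j$.
* (ii′) If $\sigma\in\{-1,1\}^M$ and $z_j^\pm\ge\phi_j^2\pm\sigma_j\kappa$ for all $j$, then $(x^*,z)\in SC(P)$.

The lemma follows by changing variables from $z_j^\pm$ to $(z_j^\pm-\phi_j^2+\kappa)/(2\kappa)$.

For (i′), let $\xi=s-jw$ and $\zeta=(z_j^++z_j^-)/2$. On $P$ we have $\zeta\ge0$ and $\zeta\ge\xi-(1-\phi_j)$. Hence the mixed-integer rounding inequality [16] $\zeta\ge\phi_j\xi$ holds both when $\xi\le0$ and when $\xi\ge1$. At $x^*$ we have $\xi=\phi_j$, which gives (i′).

For (ii′), fix $z$ and a split set $S$ given by $(\pi,\gamma)$. As $\phi_j\ge2/5$ for $j\le M$, every entry of $z$ exceeds $1/8$. On the cube,
$$L_j^\pm(x)\le s-\tfrac12-\tfrac w2. \tag{2}$$
Suppose that $x$ is written as a convex combination of points of the cube outside $S$. We call the corresponding averages of the functions $\max\{0,L_j^\pm\}$ the *costs* of the combination. If no cost exceeds the corresponding entry of $z$, then $(x,z)\in\operatorname{conv}(P\setminus S)$.

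Write $x^*=(1-\epsilon)x^0+\epsilon x^1$, where $x^0=(\frac14,\frac14,0)$ and $x^1=(\frac14,\frac14,1)$. The point $x^1$ is a combination of integer points with $w=1$ and $s\le1$, and by (2) its costs are zero. All $L_j^\pm$ are nonpositive at $x^0$ and at $x^*$. We are therefore done unless both $x^0$ and $x^*$ lie in $S$, and we assume that they do.

By exchanging $x_1$ and $x_2$ and negating the split if necessary, we may take $\pi_1\ge|\pi_2|$. Since $x^0\in S$, we have $\gamma=\lfloor(\pi_1+\pi_2)/4\rfloor$.

*Case 1: $(\pi_1,\pi_2)\ne(1,1)$.* It is enough to represent $x^0$ with costs at most $1/8$. If $(\pi_1,\pi_2)=(2,1)$, use
$$x^0=\tfrac14(0,0,0)+\tfrac34(\tfrac13,\tfrac13,0),$$
where $\pi x$ takes the values 0 and 1. Otherwise use
$$x^0=\tfrac14(1,0,0)+\tfrac34(0,\tfrac13,0).$$
The first point is integral. The second is outside $S$ because $\pi_2/3\le\gamma$:

* if $\pi_2\le0$, then $\gamma\ge0$;
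* if $\pi_2=1$, then $\pi_1\ge3$ and $\gamma\ge1$;
* if $\pi_2\ge2$, then $\gamma\ge\lfloor\pi_2/2\rfloor\ge\pi_2/3$.

By (2), both combinations have costs at most $1/8$.

*Case 2: $\pi=(1,1,\pi_3)$ with $\pi_3\ge0$.* Here $\gamma=0$. The point $x^*$ is the midpoint of $(0,0,0)$ and $(\frac12,\frac12,2\epsilon)$, where $\pi x$ equals $0$ and $1+2\pi_3\epsilon\ge1$. The costs are
$$\tfrac12\big(\tfrac12-3j\epsilon\pm\tfrac\epsilon2\big)\le\tfrac14-j\epsilon-\tfrac\epsilon4\le\phi_j^2-\kappa .$$

*Case 3: $\pi=(1,1,-i)$ with $i\ge1$.* Again $\gamma=0$, and $\phi:=\pi x^*=\phi_i$ lies in $(0,\frac12)$. Set $\sigma_i=0$ if $i>M$, and define
$$\tau=\frac{2\sigma_i\kappa}{\phi(1-\phi)},\qquad\delta=\Big(\frac{1+i\tau}2,\frac{1+i\tau}2,\tau\Big).$$
Then $\pi\delta=1$. Moreover $|\tau|\le\epsilon$, since $\phi(1-\phi)\ge0.24$ when $i\le M$. We have $x^*=\phi x^++(1-\phi)x^-$, where
$$x^+=x^*+(1-\phi)\delta,\qquad x^-=x^*-\phi\delta,$$
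and $\pi x^+=1$, $\pi x^-=0$. Both points lie in the cube. Their third coordinates are in $[0,2\epsilon]$, the first two coordinates of $x^-$ equal $i(\epsilon-\phi\tau)/2\in[0,\frac14]$, and those of $x^+$ are in $[\frac14,\frac45]$.

Now $L_j^\pm(x^*)=2\phi_j-1\in[-0.2,0)$. The slope of $L_j^\pm$ along $\delta$ is $1+(i-j\pm\frac12)\tau\in[0.9,1.1]$. So $L_j^\pm(x^-)<0<L_j^\pm(x^+)$, and the cost is
$$\phi L_j^\pm(x^+)=\phi_j^2-(i-j)^2\epsilon^2+2\sigma_i\kappa\big(i-j\pm\tfrac12\big).$$
For $j=i$ this equals $\phi_j^2\pm\sigma_j\kappa$. For $j\ne i$ it is at most
$$\phi_j^2-\kappa\big(4(i-j)^2-2|i-j|-1\big)\le\phi_j^2-\kappa .$$
This proves (ii′). □

We now combine two pairings. Let
$$\mathcal M_0=\{\{1,2\},\{3,4\},\dots,\{K-1,K\}\},\qquad\mathcal M_1=\{\{2,3\},\{4,5\},\dots,\{K,1\}\},$$
and define
$$Z=\tfrac12\big(Z(\mathcal M_0)+Z(\mathcal M_1)\big),\qquad\bar z=(0,\tfrac12,\dots,\tfrac12).$$

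**Lemma 2.** *The vector $\bar z$ is not in $Z$. For each $k$, the vector obtained from $\bar z$ by raising its $k$th entry to 1 is in $Z$.*

*Proof.* By Lemma 1(i), the entries of any vector in $Z$ sum to at least $M$. Those of $\bar z$ sum to $M-\frac12$.

Given $k$, define 0-1 vectors $a$ and $b$ as follows. Set $a_k=b_k=1$, and set $a_1=b_1=0$ if $k\ne1$. For $1<i<k$, let $(a_i,b_i)$ be $(1,0)$ for even $i$ and $(0,1)$ for odd $i$. For $i>k$, let it be $(0,1)$ for even $i$ and $(1,0)$ for odd $i$. Then $a$ has a 1 in every pair of $\mathcal M_0$, and $b$ has a 1 in every pair of $\mathcal M_1$. By Lemma 1(ii), $(a+b)/2\in Z$, and this is the required vector. □

It remains to realize $Z$ as a section of an $r$th split closure.

### 3.2 The extensive formulation

The next lemma joins two instances along a new binary variable $x_0$. Auxiliary recourse variables ensure that, at the center of the cube, only the split on $x_0$ matters in the last round.

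In this subsection, $y^k$ consists of $z_k$ and possibly further variables, and the recession cone of each $Q_k$ is the ray along which only $z_k$ increases. We write $(x,z,0)$ for the point whose further recourse variables all vanish.

**Lemma 3.** *Let $1\le r\le n-1$. Let $Q^0$ and $Q^1$ be instances of this kind with $n$ binary variables, the same scenarios and the same recourse variables. There is an instance $Q'$ of this kind, with $n+1$ binary variables and $n$ more recourse variables per scenario, such that for all $z\ge0$,*
$$(\tfrac12\mathbf 1,z,0)\in SC^{r+1}(Q')\iff(\tfrac12\mathbf 1,z,0)\in\tfrac12\big(SC^r(Q^0)+SC^r(Q^1)\big).$$

*Proof.* For $i=1,\dots,n$, let
$$H_i=\Big\{(x_0,x)\in[0,1]^{n+1}:\sum_{j\in\{0,\dots,n\}\setminus\{i\}}|x_j-\tfrac12|\le\tfrac r2\Big\}.$$
Add variables $g^k\in\mathbb R^n$ to scenario $k$. Let $Q'_k$ be the convex hull of the following pieces:

* for $a=0,1$, the points with $x_0=a$, $(x,y^k)\in Q^a_k$ and $g^k=0$;
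* for $i=1,\dots,n$, the points with $(x_0,x)\in H_i$, $y^k=(z_k,0)$, $z_k\ge0$ and $g^k=(x_0-\frac12)e_i$.

The pieces have the same recession cone, so $Q'_k$ is a rational polyhedron. Let $p=(\frac12\mathbf 1,z,0)$ in the new space.

We need one property of $H_i$. Consider a point of $\{0,\frac12,1\}^{n+1}$ in which $x_i$ and at most $r-t$ other coordinates are integral. We claim that it belongs to $SC^t(H_i)$, for $0\le t\le r$. This is clear for $t=0$. If a split set contains such a point, then $\pi_j\ne0$ for some coordinate $j$ equal to $\frac12$, and the value of the split's linear form is $\gamma+\frac12$. Setting $x_j$ to 0 and to 1 gives two points outside the split set, and the claim follows by induction on $t$.

Suppose that the right-hand side holds. By (F3), $p$ is the midpoint of two points of $SC^r(Q')$ with $x_0=0$ and $x_0=1$. In particular, $p\in SC^r(Q')$. Let $S$ be a split set containing $p$. If $\pi_1=\dots=\pi_n=0$, these two points lie outside $S$.

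Otherwise choose $i\ge1$ with $\pi_i\ne0$. The two points obtained from $p$ by setting $x_i$ to 0 and to 1 lie outside $S$. The set $Q'$ contains the copy of $H_i$ on which $y^k=(z_k,0)$ and $g^k=(x_0-\frac12)e_i$ for all $k$. By the claim and (F3), both points belong to $SC^r(Q')$. Hence $p\in SC^{r+1}(Q')$.

Conversely, let $p\in SC^{r+1}(Q')$, and put $F^a=Q'\cap\{x_0=a\}$. The split on $x_0$ and (F1) give $p=(p^0+p^1)/2$ with $p^a\in SC^r(F^a)$.

Fix $i\ge1$, and choose $J\subseteq\{1,\dots,n\}\setminus\{i\}$ with $|J|=r$. By (F2), $p^a$ is a convex combination of points of $F^a$ whose coordinates in $J$ are binary. In each scenario, such a point is a combination of points of the pieces with the same values of $x_0$ and of the coordinates in $J$. The set $H_i$ has no such point, because $r+1$ coordinates other than $x_i$ are integral. Hence $g_i^k=0$ at $p^a$, for every $k$ and $i$.

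On $F^a$, the sum $\sum_ig_i^k$ equals $a-\frac12$ times the total weight that scenario $k$ places on the pieces defined by $H_1,\dots,H_n$. It follows that $F^a\cap\{g=0\}$ is a face of $F^a$ and is a copy of $Q^a$. By (F1) and (F3), $p^a$ gives a point of $SC^r(Q^a)$. □

*Proof of Theorem 3(a).* Add recourse variables $v^k\in\mathbb R^3$ to the instances of Lemma 1, and define
$$Q_k^0=\{(x,z_k,v^k):(x,z_k)\in P_k(\mathcal M_0),\ v^k=x-x^*\},$$
$$Q_k^1=\{(x,z_k,v^k):(\mathbf 1-x,z_k)\in P_k(\mathcal M_1),\ v^k=0\}.$$
Suppose that $(\frac12\mathbf 1,z,0)$ is the midpoint of a point of $Q^0$ and a point of $Q^1$. The variables $v^k$ force their first-stage parts to be $x^*$ and $\mathbf 1-x^*$. So by (F3),
$$(\tfrac12\mathbf 1,z,0)\in\tfrac12\big(SC(Q^0)+SC(Q^1)\big)\iff z\in Z.$$

Apply Lemma 3 to $Q^0$ and $Q^1$ with three variables and one round. Then apply it $r-2$ more times, each time to two copies of the previous instance. As split closures are convex, the result is an instance $Q$ with $r+2$ binary variables such that, for $z\ge0$,
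$$(\tfrac12\mathbf 1,z,0)\in SC^r(Q)\iff z\in Z.$$
By Lemma 2, $(\frac12\mathbf 1,\bar z,0)$ is $K$-critical. For $n>r+2$, add variables fixed at zero. □

For $r=2$, this instance has four binary variables and seven recourse variables per scenario. Its second split closure needs an inequality involving all $K$ scenarios. By Theorem 2, that inequality is implied by valid inequalities that each involve at most twelve.

### 3.3 The Benders reformulation

The variables $g^k$ and $v^k$ are not available in Benders form. We use additional scenarios and wider ranges for the integer variables instead. For an instance $Q$ in Benders form, let
$$Z^r(Q,\hat x)=\{z:(\hat x,z)\in SC^r(Q)\}.$$
This set is closed under increasing any entry.

**Lemma 4.** *Let $r\ge1$. For $a=0,1$, let $Q^a$ be an instance in Benders form with scenario set $\mathcal K$ and $n_a\ge0$ bounded integer variables, and let $\hat x^a$ be a rational first-stage point. There are an instance $Q'$ in Benders form and a rational point $\hat x$ such that*
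$$(z,0)\in Z^{r+1}(Q',\hat x)\iff z\in\tfrac12\big(Z^r(Q^0,\hat x^0)+Z^r(Q^1,\hat x^1)\big).$$
*The instance $Q'$ has $n_0+n_1+1$ bounded integer variables. Its scenarios are those of $\mathcal K$ and $2(n_0+n_1)$ new ones, to which the zero entries correspond.*

*Proof.* The first-stage variables are $(x_0,x^0,x^1)$, where $x^a\in\mathbb R^{n_a}$. Let $D_a$ be the set on which $x_0=a$, $x^a$ satisfies the first-stage constraints of $Q^a$, and $x^{1-a}\in[-2,2]^{n_{1-a}}$. For each scenario we specify a function on $D_0$ and a function on $D_1$, and we take the convex hull of the two epigraphs. The result is in Benders form, with $X^{LP}=\operatorname{conv}(D_0\cup D_1)$.

For $k\in\mathcal K$, the function on $D_a$ is the function $f_k^a(x^a)$ of $Q^a$. For each $a$, each coordinate $i$ of $x^a$ and each sign, there is a new scenario. Its function is $\pm(x_i^a-\hat x_i^a)$ on $D_a$ and zero on $D_{1-a}$. Let $\hat x=\frac12(1,\hat x^0,\hat x^1)$ and $p=(\hat x,z,0)$.

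Suppose $z=(z^0+z^1)/2$ with $z^a\in Z^r(Q^a,\hat x^a)$. For an integer vector $e\in[-2,2]^{n_{1-a}}$, let $p^a(e)$ be the point with $x_0=a$, $x^a=\hat x^a$, $x^{1-a}=e$ and cost variables $(z^a,0)$. The functions of the new scenarios are affine on $D_a$, so (F3) gives $p^a(e)\in SC^r(Q')$. Also $p=(p^0(0)+p^1(0))/2$.

A split set involving only $x_0$ contains neither $p^0(0)$ nor $p^1(0)$. Now let a split set contain $p$ and have a nonzero coefficient on some $x_i^a$. The two points
$$\tfrac12\big(p^a(0)+p^{1-a}(\pm2e_i)\big)$$
lie in $SC^r(Q')$ and differ from $p$ only by $\pm1$ in $x_i^a$. Both are therefore outside the split set. Hence $p\in SC^{r+1}(Q')$.

Conversely, if $p\in SC^{r+1}(Q')$, the split on $x_0$ and (F1) give $p=(p^0+p^1)/2$ with $p^a\in SC^r(Q'\cap\{x_0=a\})$. The cost variables of the new scenarios average to zero, which forces $x^a=\hat x^a$ at $p^a$. By (F3), the cost variables of $p^a$ indexed by $\mathcal K$ form a vector in $Z^r(Q^a,\hat x^a)$. □

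*Proof of Theorem 3(b).* The functions in Lemma 1 depend only on $s=x_1+x_2$ and $w=x_3$. Regard them as an instance with two integer variables $(s,w)\in[0,2]\times[0,1]$, and replace $x^*$ by $(\frac12,\epsilon)$. Property (i) still holds, because its proof uses only split sets in $s$ and $w$. Property (ii) still holds, because every split set in $(s,w)$ is also a split set in $x$. Lemma 2 therefore remains valid for the corresponding set $Z$.

Applying Lemma 4 to these instances for $\mathcal M_0$ and $\mathcal M_1$ gives an instance with five variables in which $(z,0)\in Z^2(Q,\hat x)$ if and only if $z\in Z$.

To add a round, apply Lemma 4 again. Let $Q^0$ be the previous instance with all its functions doubled, and let $Q^1$ have no first-stage variables and all functions equal to zero. The right-hand side of the lemma is then the previous section, since that section is closed under increasing entries. After $r-2$ such steps we have $r+3$ variables, and $(\hat x,\bar z,0)$ is $K$-critical for $SC^r$. For larger $n$, add variables fixed at zero. □

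### 3.4 Limitations of the construction

The cuts in Lemma 1 use split sets whose coefficients grow with $K$. Some growth is unavoidable, as we show next.

**Lemma 5.** *If every round uses only split sets from a fixed list of $N\ge1$ sets, then groups of $(n+1)(2N)^r$ scenarios suffice for $r\ge1$ rounds.*

*Proof.* Consider the tree of depth $r$ in which every inner node has two children for each listed split set. By induction on $r$, a point $p$ survives $r$ rounds applied to $Q_G$ if and only if vectors $(\lambda,\xi,(\eta^k)_{k\in G})$ can be assigned to the nodes so that:

* the root receives $(1,\bar x,(\bar y^k)_{k\in G})$, where $p=(\bar x,\bar y)$;
* for each split set, an inner node's vector is the sum of the vectors of the two corresponding children, which satisfy $\pi\xi\le\gamma\lambda$ and $\pi\xi\ge(\gamma+1)\lambda$, respectively;
* at each leaf and for each $k\in G$, the vector $(\lambda,\xi,\eta^k)$ is a nonnegative multiple of a point of $\{1\}\times Q_k$.

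The components $(\lambda,\xi)$ are determined by their values at the leaves, and they range over an affine space of dimension less than $(n+1)(2N)^r$. Once they are fixed, the remaining conditions separate by scenario. Each scenario thus restricts these components to a convex set, and Helly's theorem applies. □

In particular, groups of $(n+1)(2n)^r$ scenarios suffice for $r$ rounds of single-variable splits on binary variables. We also note that Theorem 3 concerns exact descriptions. Its critical points are cut off by margins that shrink with $K$, and we make no claim that small groups lose much of the objective bound.

### 3.5 Related literature

The closest work is [6], which introduces the scenario-wise split closure and shows that it can be weaker than the split closure of the Benders reformulation. Bodur, Dash and Günlük [5] study how much an extended formulation can strengthen split cuts. Our use of auxiliary continuous variables in Lemma 3 has the opposite purpose of making chosen split sets ineffective.

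Andersen, Cornuéjols and Li [1] prove that the split closure of a polyhedron is the intersection of the split closures of its basic relaxations. The upper bound in Theorem 1 is a block-structured counterpart of their result, and we regard it as a short step from it. The parity argument in Theorem 2 goes back to Doignon [14]. The number $(d+1)2^q$ is the mixed-integer Helly number of Hoffman [15] and of Averkov and Weismantel [2]. Those theorems concern the existence of a common feasible point, whereas Theorem 2 concerns the convex hull in the space of all recourse variables. The half-integral induction for $H_i$ is the one used for rank lower bounds in [9, 11].

Other work measures the strength of scenario-based relaxations by objective value. Dey, Molinaro and Wang [12] bound the loss from using sparse cuts, including single-scenario cuts, for packing and covering problems. Dey, Molinaro and Xu [13] analyze dual decomposition on random packing instances. Chen and Luedtke [8] generate cuts for the single-scenario integer hulls, and Sandıkçı, Kong and Schaefer [17] obtain bounds from subproblems on groups of scenarios. Bhardwaj and Narayanan [4] study the size of descriptions of split closures when the number of integer variables is fixed. We are not aware of an earlier result on the number of scenarios needed by split cuts of rank two or more.

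## 4 Concluding Remarks

For one round of split cuts, and for the integer hull with bounded first-stage variables, scenario grouping loses nothing once the groups reach a size that depends only on the first stage. We determined that size exactly. For two or more rounds there is no such size, already with $r+2$ binary variables. An inequality of low split rank can involve arbitrarily many scenarios even though it is implied by valid inequalities that each involve few.

Three questions remain open. The first is the case of $n-1$ rounds with $n\ge3$ binary variables. The second is whether Theorem 3(b) holds with binary variables only. The third is how quickly the bound obtained from groups of $h$ scenarios approaches the bound of the $r$th split closure as $h$ grows.
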